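# On the Best Possible Choice of a Higher Order Kernel for an Unknown Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a kernel chosen without knowledge of the density can come to the best kernel for that density. The kernels have symmetric unimodal Fourier transforms, each is used with its optimal bandwidth, and the density is any square integrable density that is not band-limited. We give an exact formula for the worst asymptotic ratio of the two mean integrated square errors. Its least value $\rho_*$ solves an explicit extremal problem and satisfies $1.73\le\rho_*<1.74$, against $2$ for the sinc kernel. Every kernel in the class that attains $\rho_*$ is a countably infinite mixture of sinc kernels. Truncated Shannon series in the class can attain $\rho_*$ if and only if their number of terms grows faster than the logarithm of the sample size.

## 1 Introduction

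Let $X_1,\ldots,X_n$ be independent observations from a density $f\in L^2(\mathbb R)$, and consider the estimator
$$f_n(x,h)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$
Write $\phi_f(t)=\int f(x)e^{2\pi itx}dx$, and let $G$ be the corresponding transform of the even kernel $K\in L^2(\mathbb R)$. The mean integrated square error (MISE) is
$$MISE(f_n(\cdot,h))=\frac1n\int G^2(ht)\{1-|\phi_f(t)|^2\}dt+\int\{1-G(ht)\}^2|\phi_f(t)|^2dt.\tag{1}$$

Das, Dutta and Srivastava (2020) viewed $K$ as a covariance function with spectral density $G$, and obtained higher order kernels by truncating Shannon's series. Since the bias depends on the unknown $f$, they selected a kernel by minimizing the variance term alone. We determine how well the *whole* MISE can be controlled by a choice that does not involve $f$.

Let $\mathcal M$ be the class of kernels for which $G\in L^2(\mathbb R)$ is even, non-negative and non-increasing on $[0,\infty)$, with $G(0)=G(0+)=1$. We take $G$ left continuous on $(0,\infty)$ and put $G(\infty)=0$. This class contains the Gaussian, sinc and trapezoidal kernels, as well as the kernels with the spectral densities $G_1$ and $G_2$ of Das et al. Define
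$$M_n(K,f)=\inf_{h>0}MISE(f_n(\cdot,h)),\qquad M_n(f)=\inf_{K\in\mathcal M}M_n(K,f).$$
Let $\mathcal F$ consist of all square integrable densities that are not band-limited, that is, for which $\phi_f$ has unbounded support.

**Definition 1.** The *regret* of a non-random sequence of kernels $\{K_n\}$ is
$$\mathcal R\{K_n\}=\sup_{f\in\mathcal F}\ \limsup_{n\to\infty}\frac{M_n(K_n,f)}{M_n(f)}.$$
The regret of a single kernel is that of the constant sequence.

The choice of kernel has been studied from several directions. Watson and Leadbetter (1963) found the optimal kernel for known $f$. Davis (1977) and Cline (1990) compared it with fixed kernels under tail conditions on $\phi_f$. Devroye (1992) and Politis and Romano (1999) advocated kernels with $G=1$ near the origin. Among these, Glad, Hjort and Ushakov (2007) preferred the sinc kernel to the trapezoidal one, and Chacón, Montanero and Nogales (2007) showed that it minimizes an upper bound on the MISE.

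The closest earlier work is that of Hansen (2005), who proposed minimax regret as a criterion and used it to select the kernel order over two-component normal mixtures. The benchmark $M_n(f)$ is the monotone oracle, which Dalelane (2005) and Rigollet (2006) approach by estimating the entire shape of $G$ from the data. For a shape fixed in advance, the best guarantee that we know is the factor $2$ for the sinc kernel. This is the familiar cost of keeping or discarding a coefficient instead of shrinking it (compare Donoho and Johnstone, 1994).

In Section 2, we compute the regret of every kernel in $\mathcal M$, construct kernels that beat the factor $2$, and prove a matching lower bound within $\mathcal M$. In Section 3, we find how many terms a truncated Shannon series in $\mathcal M$ needs to reach that bound. Section 4 compares some particular kernels. The proofs are in the Appendix.

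## 2 Construction of a Kernel with the Least Regret

For $K\in\mathcal M$ and $0<\lambda<1$, put $V=\int_0^\infty G^2(t)dt$ and
$$\rho(K,\lambda)=\min_{0<t\le\infty}\Big[\frac V{\lambda t}+\frac{\{1-G(t)\}^2}{1-\lambda}\Big],\qquad\rho(K)=\sup_{0<\lambda<1}\rho(K,\lambda).\tag{2}$$
The minimum exists by lower semicontinuity, and it does not change when $K$ is rescaled.

**Theorem 1.** *The regret of $K\in\mathcal M$ equals $\rho(K)$. Moreover, for every $n$ and every square integrable density $f$,*
$$M_n(K,f)\le\rho(K)\{M_n(f)+\|f\|_2^2/n\}.$$

If $\rho(K)<\infty$, the minimizer in (2) is at least $V/\rho(K)$. Letting $\lambda\to1$ gives
$$G(t)=1\quad\text{for }|t|\le V/\rho(K).\tag{3}$$

### 2.1 Kernels Using Mixtures of Sinc Functions

Let $\operatorname{sinc}(y)=\sin(y)/y$. Given $C>1$ and numbers $C^{-1/2}=u_1>u_2>\cdots>u_{m+1}=0$, set
$$t_k=\frac1{(1-u_k^2)(1-u_{k+1}^2)},\qquad r_k=\sqrt C\,u_ku_{k+1}\qquad(1\le k\le m),$$
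with $r_0=1$ and $t_{m+1}=0$. Consider
$$K(y)=\sum_{k=1}^m(r_{k-1}-r_k)\,2t_k\operatorname{sinc}(2\pi t_ky).\tag{4}$$
Its spectral density equals $1-r_k$ on $(t_{k+1},t_k]$ and vanishes beyond $t_1$. Hence
$$V=\sum_{k=1}^mt_k\{(1-r_k)^2-(1-r_{k-1})^2\}.\tag{5}$$

**Theorem 2.** *Let $\rho_*=\inf_{K\in\mathcal M}\rho(K)$.*

*(a) If the kernel (4) has $V\le C$, then $\rho(K)\le C$. The infimum of the numbers $C$ for which such a kernel exists is $\rho_*$, and*
$$1.73\le\rho_*<1.74.$$

*(b) Every sequence of kernels in $\mathcal M$ has regret at least $\rho_*$, and some fixed kernel in $\mathcal M$ has regret $\rho_*$.*

*(c) If $K\in\mathcal M$ and $\rho(K)=\rho_*$, then $G(t)=1$ exactly when $|t|\le V/\rho_*$. Further, in $L^2(\mathbb R)$,*
$$K(y)=\sum_{k=1}^\infty\beta_k\,2t_k\operatorname{sinc}(2\pi t_ky)$$
*for some distinct $t_k>0$ and weights $\beta_k>0$ with sum one. In particular, $K$ is not integrable.*

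## 3 Mean Integrated Square Error of Truncated Shannon Series

The kernel of order $2q$ of Das et al. (2020) is a combination of $2q+1$ translates of the sinc function. On $[-1/2,1/2]$, its transform is a polynomial of degree $q$ in $\sin^2(\pi t)$, and the order conditions force
$$G(t)=1-A\sin^{2q}(\pi t).$$
Their recommended choice has $K(0)<1$, so $A>0$. Replacing $G$ by its positive part cannot increase (1), and the resulting kernel is not flat near the origin. By (3), the regret is infinite, as one expects of any fixed order.

We therefore let the number of terms grow with $n$ and leave the coefficients free. Let $\mathcal M_N$ be the set of kernels in $\mathcal M$ of the form $\sum_{|j|\le N}a_j\operatorname{sinc}(\pi(y-j))$.

**Theorem 3.** *Let $\{N_n\}$ be a sequence of positive integers.*

*(a) There are kernels $K_n\in\mathcal M_{N_n}$ with $\mathcal R\{K_n\}=\rho_*$ if and only if $N_n/\log n\to\infty$.*

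*(b) If $\liminf N_n/\log n\le0.18$, then every sequence $K_n\in\mathcal M_{N_n}$ has $\mathcal R\{K_n\}\ge2$.*

Thus, in case (b), no choice of coefficients in this class has smaller regret than a single sinc term.

## 4 Performance of Some Kernels

**Table 1.** Regret of some kernels. Each $G$ vanishes beyond the range shown.

| Kernel | $G(t)$ for $t\ge0$ (decimals rounded) | Regret |
|---|---|---|
| Gaussian, $G_1$, $G_2$ | not flat near $0$ | $\infty$ |
| Trapezoidal | $\min(1,2-t)$ up to $2$ | $17/8$ |
| Sinc | $1$ up to $1$ | $2$ |
| Three sincs | $1$ up to $1.03745$, then $0.87845$ up to $1.35655$, then $0.515$ up to $3.07457$ | $\le1.74$ |
| Any kernel in $\mathcal M$ | | $\ge1.73$ |

For the sinc kernel, $\rho(K,\lambda)=\min\{1/\lambda,1/(1-\lambda)\}$. For the trapezoidal kernel, the choices $t=1,4/3,\infty$ in (2) give the bound $17/8$, with equality at $\lambda=9/17$.

The three-sinc kernel is (4) with $m=3$, $C=1.74$, $u_2=0.485$ and $u_3=0.19$. Here (5) gives
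$$V=1.7393\ldots<1.74.\tag{6}$$
Three terms therefore come within $0.6\%$ of the least possible regret in $\mathcal M$.

These are worst-case comparisons of uncorrected estimators at their optimal bandwidths. They do not rank the kernels at a particular density.

## 5 Appendix

Write $b=(1-G)^2$ and $G_s(t)=G(t/s)$. For the measure $\mu(dt)=n|\phi_f(t)|^2dt$ on $(0,\infty)$, define
$$Q(H)=\int_0^\infty H^2dt+\int_0^\infty(1-H)^2d\mu.$$
For $K\in\mathcal M$, equation (1) gives
$$Q(G_s)-\tfrac12\|f\|_2^2\le\tfrac n2\,MISE(f_n(\cdot,1/s))\le Q(G_s).\tag{7}$$

**Lemma 1.** *Let $K_n\in\mathcal M$ and $\lambda_n\in(0,1)$, with $\inf\lambda_n>0$ and $n(1-\lambda_n)\to\infty$. Then $\limsup\rho(K_n,\lambda_n)\le\mathcal R\{K_n\}$.*

*Proof.* Put $w_n=\lambda_n/(1-\lambda_n)$, $\sigma_k=(k+2)!$ and $n_0=1$. Since $w_n/n\to0$, we can choose $n_1<n_2<\cdots$, along which the upper limit is attained, such that
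$$\epsilon_k:=\{3w_{n_k}\sigma_k/(2n_k)\}^{1/2}\le e^{-\sigma_k}/n_{k-1}.$$
The function
$$f(x)=\operatorname{sinc}^2(\pi x)\Big\{1+2\sum_{k\ge1}\epsilon_k\cos(2\pi\sigma_kx)\Big\}$$
is non-negative. Its transform is $\Lambda(t)+\sum_k\epsilon_k\Lambda(|t|-\sigma_k)$, where $\Lambda(t)=(1-|t|)_+$. Thus $f\in\mathcal F$.

Let $n=n_k$, $\lambda=\lambda_n$ and $w=w_n$. The measure $\mu$ has mass $w\sigma_k$ on $[\sigma_k-1,\sigma_k+1]$ and mass at most $1$ beyond it. For the kernel $K_n$ and every $s>0$,
$$Q(G_s)\ge sV+w\sigma_k\,b\big((\sigma_k-1)/s\big)\ge(\sigma_k-1)\lambda\,\rho(K_n,\lambda).$$
Let $H$ equal $1$ up to $\sigma_{k-1}+1$, then $\lambda$ up to $\sigma_k+1$, and then $0$. It satisfies $Q(H)\le\lambda\sigma_k+\sigma_{k-1}+2$. Divide, use (7), and let $k\to\infty$. $\Box$

**Proof of Theorem 1.** Lemma 1 shows that the regret is at least $\rho(K)$. For the converse, assume $\rho(K)<\infty$. We prove that
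$$\inf_{s>0}Q(G_s)\le\rho(K)\,Q(H)\tag{8}$$
for every finite measure $\mu$ on $(0,\infty)$ and every non-increasing $H$ with values in $[0,1]$.

First let $\mu$ have finite support. We use the least concave majorant of $t\mapsto\mu(0,t]$, the standard device of isotonic regression (see Beran and Dümbgen, 1998, for isotonic methods in shrinkage). Let its knots be $0=\tau_0<\cdots<\tau_l$, the last being the largest atom, and let its slopes be $w_1>\cdots>w_l>0$. Put $d_i=\tau_i-\tau_{i-1}$ and $\lambda_i=w_i/(1+w_i)$.

On $(\tau_{i-1},\tau_i]$, the measure $\mu$ has mass $w_id_i$ and is stochastically larger than $w_i\,dt$. Since $(1-H)^2$ is non-decreasing,
$$Q(H)\ge\sum_i\int_{\tau_{i-1}}^{\tau_i}\{H^2+w_i(1-H)^2\}dt\ge\sum_id_i\lambda_i.$$

Let $t_i\in(0,\infty]$ minimize $V/t+w_ib(t)$. The minimum is $\lambda_i\rho(K,\lambda_i)$. For $i<j$, adding the two optimality inequalities gives $b(t_i)\le b(t_j)$, and the optimality of $t_j$ then gives $t_i\le t_j$. Hence $s=\sum_jd_j/t_j$ satisfies $s\ge\tau_i/t_i$ for every $i$, and
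$$Q(G_s)\le\sum_id_i\{V/t_i+w_ib(t_i)\}\le\rho(K)\sum_id_i\lambda_i.$$
If $s=0$, the same bound holds in the limit $s\downarrow0$. This proves (8) for finite support.

For general $\mu$, discard the mass beyond $T$ and move the rest rightwards to the next multiple of $\delta$. This lowers $Q(G_s)$ by at most $\mu(T,\infty)$. Shift $H$ rightwards by $\delta$, filling the gap with $1$. Its new value of $Q$ exceeds the old one by at most $\delta$. Letting $\delta\to0$ and $T\to\infty$ proves (8).

The stated inequality follows from (7) and (8). Finally, according as $H(T)\ge1/2$ or not,
$$Q(H)\ge\tfrac14\min\Big\{T,\ n\int_T^\infty|\phi_f|^2dt\Big\}.$$
Since $T$ is arbitrary, $nM_n(f)\to\infty$ for $f\in\mathcal F$. Hence the regret is at most $\rho(K)$. $\Box$

**Lemma 2.** *Suppose that $K_j\in\mathcal M$ are scaled to have $V_j=1$, and that $\limsup_j\rho(K_j,\lambda)\le C<\infty$ for each $\lambda$. Then a subsequence of their transforms converges, at continuity points, to the transform $G$ of a kernel $K\in\mathcal M$ with $V\le1$ and $\rho(K)\le C$.*

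*Proof.* Helly's theorem and Fatou's lemma give a left continuous limit with $V\le1$. For fixed $\lambda$, the minimizers in (2) have a limit point $t\in[1/C,\infty]$. Monotonicity and left continuity give $1/(\lambda t)+b(t)/(1-\lambda)\le C$. Letting $\lambda\to1$ also shows that $G(1/C)=1$, so $K\in\mathcal M$. $\Box$

**A covering problem.** Fix $C=c^2>1$. Say that a pair $(t,r)$ *covers* $v\in(0,1)$ if
$$\frac1{t(1-v^2)}+\frac{r^2}{Cv^2}\le1.\tag{9}$$
The *pairs of $G$* are $(t,1-G(t))$ for $0<t\le\infty$. Take $\lambda=1-v^2$ in (2). If these pairs cover $(0,1)$ and $V\le C$, then $\rho(K)\le C$. Conversely, if $V=C$ and $\rho(K)\le C$, they cover $(0,1)$.

The pair $(\infty,1)$ covers $[1/c,1)$. For $0\le z\le u<1$, associate with the interval $[z,u]$ the pair
$$t=\frac1{(1-u^2)(1-z^2)},\qquad r=cuz.\tag{10}$$
For this pair, (9) reads $(v^2-z^2)(v^2-u^2)\le0$, that is, $v\in[z,u]$. Solving the quadratic in $v^2$ shows that every pair with finite $t$ that covers some point has this form.

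A *cover* is a finite family of such intervals whose union contains $[0,1/c]$. Its kernel has transform equal to the maximum of the functions $(1-r)_+I_{[-t,t]}$, and we write $V$ for the corresponding integral. Deleting an interval cannot increase $V$.

A cover with no redundant interval can be labelled $[z_k,u_k]$, $1\le k\le m$, with both endpoints strictly decreasing. With $z_0=1/c$, it satisfies
$$u_1\ge z_0>z_1,\qquad z_m=0,\qquad z_k\le u_{k+1}<z_{k-1}\quad(1\le k<m).$$
Let $(t_k,r_k)$ be the associated pairs, $r_0=1$, $t_{m+1}=0$ and $p_k=2r_k-r_k^2$. Then
$$V=\sum_{k=1}^mt_k(p_{k-1}-p_k).$$
We call the cover a *partition* if $u_k=z_{k-1}$ for all $k$. Partitions give exactly the kernels (4). We shall also use
$$D_C(a)=\frac{(1-a)^2}{C-1}+1-C(1-a^2).$$

**Lemma 3.** *Let $1.73\le C\le1.74$ and $1\le k\le m$. If a cover labelled as above has $u_j=z_{j-1}$ for all $j>k$, then*
$$\sum_{j>k}t_j(p_{j-1}-p_j)\ge S_k:=\frac{p_k-0.94z_k^4}{1-z_k^2}.$$

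*Proof.* Since $S_m=0$, it suffices to show that $t_j(p_{j-1}-p_j)+S_j-S_{j-1}\ge0$ for $j>k$. Put $u=z_{j-1}$ and $z=z_j$. After division by $t_j$, this expression becomes
$$z^2p_{j-1}-u^2p_j+0.94(u^2-z^2)(u^2+z^2-u^2z^2).$$
As $cu^2\le r_{j-1}\le1$ and $r_j=cuz$, the first two terms total at least $-2cu^2z(u-z)$.

The case $z=0$ is clear. Otherwise put $y=z/u$. Since $1-u^2\ge0.42$ and $y^2\ge2y-1$, the claim follows from
$$\frac{(1+y)(1+0.42y^2)}y\ge\frac1y+1.26y+0.58\ge2.82>\frac{2c}{0.94}.\qquad\Box$$

**Lemma 4.** *Let $1.73\le C\le1.74$. If some cover has $V\le C$, then some partition has $V\le C$.*

*Proof.* Take a cover with $V\le C$ and the fewest intervals, say $m$. Any such cover has no redundant interval.

*Step 1: moving one endpoint.* As a function of $u=u_k$ alone, $V$ is a constant plus
$$(t_k-t_{k+1})(r_{k-1}-r_k)(2-r_{k-1}-r_k).\tag{11}$$
For $k=m$, this increases with $u$. For $k<m$, we have $t_{k+1}\ge1/(1-z_k^2)$. The logarithmic derivative $\ell$ of the first factor therefore satisfies
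$$\ell\ge\frac2{u(1-u^2)}.\tag{12}$$
The other two factors are affine in $u$, with logarithmic derivatives $-s_1$ and $-s_2$, say. At a critical point $s_1+s_2=\ell$, and the second derivative of the logarithm of (11) is
$$\ell\,\frac{1+3u^2}{u(1-u^2)}-\ell^2-s_1^2-s_2^2\le\ell\,\frac{3u^2-2}{u(1-u^2)}.$$
An interior local minimum thus requires $u^2\ge2/3$.

Suppose that $k\ge2$ and $u_{k-1}\le1/c$. Since $1/C<2/3$, the minimum over $u\in[z_{k-1},u_{k-1}]$ is at an endpoint. At the right endpoint, interval $k-1$ would be redundant, contradicting the choice of $m$. We may therefore take $u_k=z_{k-1}$.

Do this for all $k\ge3$. It remains to arrange $u_1=1/c$, after which the same argument applies to $k=2$.

*Step 2: the first interval.* The case $m=1$ is immediate. Otherwise decrease $t_1$ with $r_1$ fixed. This shrinks the interval and does not increase $V$. Stop when $u_1=1/c$ or $z_1=u_2$.

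In the latter case, minimize $V$ over $u_1\in[1/c,1)$. The minimum exists because $V\to\infty$ as $u_1\to1$. Suppose that it occurs at $u_1>1/c$. We derive a contradiction.

Write $u=u_2=z_1$, $z=z_2$ and $a=r_2=cuz$. Step 1 gives $u_1^2\ge2/3$. Criticality gives $\ell=2cu/(1-cuu_1)$, so (12), applied at $u_1$, yields
$$cu\ge\frac1{u_1(2-u_1^2)}>0.9.$$
Hence $a\le z\le a/0.9$. With $\eta(v)=(1-Cv^2)/(1-v^2)$, we also have $0<\eta(u)<0.36$ and $0<\eta(z)\le1$.

Replace the first two intervals by $[a,1/c]$. Its pair is $(\tilde t,a)$, where $\tilde t=C/\{(C-1)(1-a^2)\}$. The new cover has fewer intervals, so its value $\tilde V$ exceeds $C$. Direct calculation gives
$$(\tilde t-t_2)(1-a)^2=\eta(u)\eta(z)\frac{1-a}{(C-1)(1+a)}.$$
Using $(1-cuu_1)^2\ge(1-Cu^2)(1-u_1^2)$, we also get
$$(t_1-t_2)(1-r_1)^2\ge\eta(u)\frac{u_1^2-z^2}{1-z^2}\ge\tfrac23\eta(u)\eta(z).$$
The difference of these two left sides is $\tilde V-V$, which is positive. Therefore
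$$0<\tilde V-V\le0.36\Big\{\frac{1-a}{(C-1)(1+a)}-\frac23\Big\},\tag{13}$$
and in particular $a<0.35$.

Lemma 3 with $k=2$ and $a\le z\le a/0.9$ gives $(1-a^2)(\tilde V-C)\ge D_C(a)-1.44a^4$. Combining this with (13),
$$(1-a^2)(V-C)\ge0.86(1-a)^2+1.5a^2-0.5-1.44a^4\ge0.546-0.5-0.022>0.$$
This contradicts $V\le C$. $\Box$

**Proof of Theorem 2.** *Part (a).* The first assertion follows from (9) and (10). By (6) and continuity in $C$, we have $\rho_*<1.74$.

Suppose that $\rho(K)<C$, where $C\in[1.73,1.74]$, and scale $K$ to have $V=C$. Each $v\in(0,1/c]$ satisfies (9) strictly for some pair of $G$ with finite $t$. By (3), the pair $(C/\rho(K),0)$ covers all small $v$. Compactness gives a cover whose transform is at most $G$, and Lemma 4 gives a partition with $V\le C$.

All of (a) will therefore follow if every partition has $V>C$ when $C=1.73$. Put $a=z_1\le1/c<0.77$. We have
$$D_C(a)\ge D(a):=3.099a^2-2.738a+0.639>0.$$
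Lemma 3 with $k=1$ gives
$$(1-a^2)(V-C)\ge D(a)-0.94a^4.$$
The right side decreases on $[0,0.4]$ and exceeds $0.015$ at $0.4$. It exceeds $0.0008$ at $0.65$. It increases on $[0.65,0.77]$, because its derivative is concave and positive at both ends. Only $0.4\le a\le0.65$ remains.

In that case put $v=z_2\le a$. Lemma 3 with $k=2$ gives
$$\begin{aligned}(1-a^2)(1-v^2)(V-C)&\ge D(a)(1-v^2)-2ca^3v+(2a-a^2+Ca^4)v^2-0.94(1-a^2)v^4\\&\ge D(a)-2ca^3v+B(a)v^2,\end{aligned}$$
where we used $v^4\le a^2v^2$ and set
$$B(a)=2.67a^4-5.039a^2+4.738a-0.639.$$
It suffices to show that $D(a)B(a)-1.73a^6>0$. With $e=a-0.55\in[-0.15,0.1]$, this polynomial is
$$0.000573+0.00702e+e^2\,(0.3927-2.459e-4.319e^2+14.29e^3+6.544e^4),$$
with coefficients correct to the digits shown. Treating $e\ge0$ and $e\le0$ separately shows that the bracket exceeds $0.1$. The polynomial is thus at least $0.00057-0.0071|e|+0.1e^2>0$.

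*Part (b).* If a sequence has finite regret $C$, Lemmas 1 and 2 give a kernel with $\rho(K)\le C$. Hence $C\ge\rho_*$. Lemma 2, applied to a minimizing sequence, shows that $\rho_*$ is attained.

*Part (c).* Now let $C=\rho_*$. We first show:

$(*)$ If $\tilde K\in\mathcal M$ and the pairs of $\tilde G$ cover $(0,1)$, then $\tilde V\ge C$.

Suppose that $\tilde V<C$. Replace $\tilde G$ by $\max(\tilde G,\epsilon I_{[-3/\epsilon,3/\epsilon]})$, with $\epsilon$ small enough to keep $\tilde V<C$. The pair $(3/\epsilon,1-\epsilon)$ covers $1/c$, so each $v\le1/c$ is now covered with finite $t$. Using $t=\infty$ for $v>1/c$, we get $\rho(\tilde K,\lambda)<C$ for every $\lambda$.

This function of $\lambda$ is upper semicontinuous. Covering all small $v$ forces $\tilde G(1)=1$, so the function is also at most $\min\{\tilde V/\lambda,1/(1-\lambda)\}$. Its supremum is therefore less than $C=\rho_*$, which is impossible. This proves $(*)$.

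Let $K$ be optimal and scaled to have $V=C$. By (3), $t_0=\sup\{t:G(t)=1\}\ge1$. Suppose that $t_0>1$. For small $r>0$, put
$$\tau=\sup\{t:G(t)\ge1-r\},\qquad u=\sqrt{1-1/\tau},\qquad z=r/(cu)=O(r).$$
Let $\tilde G$ equal $1$ up to $1/(1-z^2)$, then $1-r$ up to $\tau/(1-z^2)$, and then $G$. The pairs of $G$ with $t\le\tau$ cover only points of $(0,u]$, and the two new corners cover $(0,z]$ and $[z,u]$. Also $\tilde G\ge G$ beyond $\tau$. But
$$\tilde V\le V-2r(t_0-1)+O(r^2)<C,$$
contradicting $(*)$. Thus $t_0=1$.

Next let $\varphi$ be the greatest convex minorant of the lower semicontinuous function $x\mapsto b(1/x)$ on $[0,1]$. On $(0,1)$, it takes values in $(0,1)$ and has finite negative one-sided derivatives. Let $Z\subset[1,\infty]$ be the set of $t$ for which $(1/t,\varphi(1/t))$ is an extreme point of its epigraph. This set is closed, it contains $1$ and $\infty$, and $\varphi(1/t)=b(t)$ on it. Since (9) is linear in $(1/t,r^2)$, the pairs with $t\in Z$ already cover $(0,1)$.

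Suppose that $Z$ accumulates at $\xi\in(1,\infty)$. Choose $\tau_1<\tau_2$ in $Z$, one equal to $\xi$ and the other approaching it from a side of accumulation. Put
$$\Delta=\tau_2-\tau_1,\qquad d=\max_{t\in Z\cap[\tau_1,\tau_2]}\min(t-\tau_1,\tau_2-t)>0.$$
As $\Delta\to0$, all chord slopes of $\varphi$ in $[1/\tau_2,1/\tau_1]$ tend to the same negative number. This has two consequences, uniformly for $t\in Z\cap[\tau_1,\tau_2]$.

- The point $(1/t,b(t))$ lies at most $o(d)$ below the chord joining the two end points.
- The difference $G(t)-G(\tau_2)$ lies between two positive constant multiples of $\tau_2-t$.

By the second, $\int_{\tau_1}^{\tau_2}\{G^2-G^2(\tau_2)\}dt\ge\kappa d\Delta$ for a constant $\kappa>0$.

Define $\tilde G=G(\tau_1)$ on $(\tau_1,\tau_1+\epsilon d]$, $\tilde G=G(\tau_2)+\epsilon d$ on $(\tau_1+\epsilon d,\tau_2]$, and $\tilde G=G$ elsewhere. The same integral for $\tilde G$ is $O(\epsilon d\Delta)$. For a small fixed $\epsilon$, the function $\tilde G$ is non-increasing and $\tilde V<V$.

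In the coordinates $(1/t,b)$, both new corners lie at least a constant multiple of $\epsilon d$ below the chord. For small $\Delta$, the segment joining them thus lies below every old extreme point with $t\in[\tau_1+\epsilon d,\tau_2]$. By linearity of (9), any $v$ covered by such a point is covered by one of the new corners. At the other points of $Z$ we have $\tilde G\ge G$. This contradicts $(*)$.

So $Z$ is locally finite in $(1,\infty)$. The step function $t\mapsto G(\min\{t'\in Z:t'\ge t\})$ is at most $G$, and its pairs cover $(0,1)$. By $(*)$ and left continuity, it equals $G$.

Finally, the pair $(1,0)$ covers no point. Covering small $v$ therefore requires values with $0<1-G(t)\le cv$, so there are infinitely many steps. Their heights are the weights $\beta_k$. Since $G$ has jumps, $K\notin L^1(\mathbb R)$. $\Box$

**Proof of Theorem 3.** Write $G_n$ and $V_n$ for the quantities belonging to $K_n$.

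*Lower bounds.* Suppose that $C=\mathcal R\{K_n\}<2$ and that $N_n/\log n\to a<\infty$ along a subsequence, to which we restrict attention. Lemma 1 with $\lambda_n=1-(\log n)/n$ gives, for large $n$, points $t_n$ with
$$t_n\ge\frac{V_n}{C+o(1)},\qquad1-G_n(t_n)\le\delta_n:=\sqrt{2(\log n)/n}.$$
In particular $t_n\le1/2$, and $0\le1-G_n\le\delta_n$ on $[-t_n,t_n]$.

We use Chebyshev's extremal property: a polynomial of degree at most $l$ bounded by $1$ on $[-1,1]$ is bounded by $\cosh(l\theta)$ on $[-\cosh\theta,\cosh\theta]$. Choose $\theta>0$ with $4a\theta<1$, and put $\gamma=\cosh\theta$.

On $[-1/2,1/2]$, the function $1-G_n$ is a polynomial of degree at most $2N_n$ in $\sin(\pi t)$. For $0\le t\le\min(\gamma t_n,1/2)$, we have $\sin(\pi t)\le\gamma\sin(\pi t_n)$. Hence, uniformly on this range,
$$1-G_n(t)\le\delta_ne^{2N_n\theta}\to0.$$

Now rescale and apply Lemmas 1 and 2. If $\gamma t_n\ge1/2$ infinitely often, we obtain the sinc kernel as a limit, contradicting $C<2$. Otherwise we obtain a kernel $K$ with $\rho(K)\le C$, $V\le1$ and $G=1$ on $[0,\gamma/C)$.

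Since $\gamma>1$, Theorem 2(c) rules out $C=\rho_*$. This proves necessity in (a). Also $\gamma/C\le V\le1$. If $a\le0.18$, we may take $\gamma=2$, because $0.72\operatorname{arccosh}2<1$. This contradicts $C<2$ and proves (b).

*Construction.* Suppose that $N_n/\log n\to\infty$. By Theorem 2(a) and rescaling, there are kernels $K\in\mathcal M$ with $\rho(K)$ arbitrarily close to $\rho_*$ and $G$ supported in $[-1/2,1/2]$. Fix one. Define $g(\sin^2\pi t)=G(t)$ for $|t|\le1/2$, and $g=1$ on $(-\infty,0)$.

We use Bernstein polynomials in $\sin^2(\pi t)$, which also underlie the maximally flat filters of Herrmann (1971). Let $S_t$ be binomial with parameters $N_n$ and $\sin^2(\pi t)$, and set
$$G_n(t)=E\,g\Big(\frac{S_t}{N_n}-\sqrt{\frac{\log n}{N_n}}\Big)\,I_{[-1/2,1/2]}(t).$$
On its support this is a cosine polynomial of degree at most $N_n$. It is non-increasing for $t\ge0$, and $G_n(0)=1$. Thus $K_n\in\mathcal M_{N_n}$.

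Hoeffding's inequality gives $G_n\ge G-n^{-2}$. The law of large numbers and bounded convergence give $V_n\to V$. By (7) and (8), for every square integrable density $f$,
$$M_n(K_n,f)\le\max(1,V_n/V)\,\rho(K)\Big\{M_n(f)+\frac{\|f\|_2^2}n\Big\}+\frac{2\|f\|_2^2}{n^2}.$$
Let $K$ vary with $n$ so slowly that $\rho(K)\to\rho_*$ while still $V_n/V\to1$. This choice does not involve $f$. Since $nM_n(f)\to\infty$ on $\mathcal F$, the regret is at most $\rho_*$, and Theorem 2(b) gives equality. $\Box$
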